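# How much communication can a readout save when distinguishing graphs?

Claude

*Autonomous unpublished manuscript*

## Abstract

Loukas showed that a message-passing neural network (MPNN) needs quadratic communication capacity to determine the isomorphism class of a connected graph, and linear capacity for a tree, provided the answer is read from individual nodes. This paper determines the capacity required when the readout can combine $k$ nodes. For every $k\le n/\lceil\log_2 n\rceil^{12}$, it is $\Theta(n^2/k^2)$ for connected graphs on $n$ nodes and $\Theta(n/k)$ for trees. This holds both for readouts that select $k$ nodes and for readouts that pool over all $k$-tuples. For selection the threshold is sharp: $(1+o(1))\,n^2/(2(k+1)^2)$ bits per edge suffice for every connected graph, and any constant fraction less gives vanishing accuracy on an explicit distribution.

## 1 Introduction

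Anonymous MPNN distinguish at most the graphs that the Weisfeiler–Leman test distinguishes [3, 4]. With node identifiers they become universal [2], and the question becomes one of cost. Loukas [1] measured this cost by *communication capacity*. He proved that computing the isomorphism class takes capacity $\Omega(n^2)$ for connected graphs and $\Omega(n)$ for trees.

These bounds assume a majority-voting or consensus readout, so some node must know the entire answer. An assumption of this kind is unavoidable. Once nodes have exchanged identifiers, an unrestricted readout can assemble the graph from their neighbor lists. The required capacity thus falls from $n^2$ to at most about $\log n$ as the readout gets stronger, and [1] does not say what happens in between.

Two lines of related work bear on the question. The first studies computations whose outputs stay at the nodes. Quadratic deterministic lower bounds are known for detecting identical subgraphs [7] and for testing isomorphism to a graph held by one node [8]. A Weisfeiler–Leman step can be simulated with logarithmic messages using randomness [5], but is costly without it [6]. The second line studies the final aggregation, through a referee who receives one short message from each node [9], or through the information that linear readouts discard [10]. To my knowledge, no earlier work gives a trade-off between capacity and the number of nodes a readout combines.

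### 1.1 Readout order and its consequences for capacity

This paper shows that a readout of order $k$ makes graphs on $n$ nodes as hard, up to constants, as graphs on $n/k$ nodes are for majority voting.

Both directions meet an obstacle. A pooling readout sees every node, so no information has to cross any cut, and counting classes as in [1] proves nothing. The lower bound instead finds $k+1$ regions that can be altered independently without the rest of the network noticing, and makes the class depend on the parity of the alterations. The upper bound must handle all connected graphs, including those in which a region of $n/k$ nodes has far more than $(n/k)^2$ bits to report. It routes the surplus along many edge-disjoint forests, at a cost that vanishes in the leading term.

Several ingredients are borrowed. The lower bounds use cut-and-paste arguments (see, e.g., [15]), twists in the style of Cai, Fürer and Immerman [13], and the parity argument of Minsky and Papert [14]. The constructions use successive spanning forests [16], truncated Borůvka merging [17], ruling sets [18], Moon's half-row encoding of a graph [19], and derandomization by conditional expectations [20].

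## 2 Message-passing networks and their readouts

Inputs are connected graphs on $\mathcal V=\{1,\dots,n\}$, and $f_{\rm isom}(G)$ is the isomorphism class of $G$. Logarithms are binary and $L=\lceil\log n\rceil$. Asymptotic statements are for $n\to\infty$, uniformly in $k$.

### 2.1 Networks and communication capacity

The model is the non-anonymous MPNN of [1] over a binary alphabet. Each node carries its identifier as a feature, and each edge carries those of its endpoints. A node starts out knowing its neighbors' identifiers. In layer $\ell$ it sends an $m_\ell$-bit message along each incident edge, and updates its state from the messages arriving on these edges. Different edges may carry different messages. Section 3.3 removes this ability.

The width and the local functions are unrestricted, and there is no global state unless stated otherwise. The final state of node $i$ is $x_i$. The *capacity* of a network $g$ is
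$$c_g=\sum_\ell m_\ell .$$
This is the quantity of [1, Lemma 2.1] for a cut of one edge, counted in one direction.

### 2.2 Readouts of order $k$

Tuples of nodes may contain repetitions.

**Definition 2.1 (Selection).** A selection readout of order $k$ is a function $\rho$ of $k$ states. It is correct on $G$ if $\rho(x_{i_1},\dots,x_{i_k})=f_{\rm isom}(G)$ for some tuple of nodes, which may depend on $G$ in any way.

For $k=1$ this is the majority-voting readout of [1] with one voter. Lower bounds for selection apply to any classifier placed on the top $k$ nodes, as in SortPool [11].

**Definition 2.2 (Pooling).** A pooling readout of order $k$ gives each class $y$ the score
$$S_y=\sum_{(i_1,\dots,i_k)\in\mathcal V^k}\varphi_y(x_{i_1},\dots,x_{i_k}),$$
where the $\varphi_y$ are arbitrary real functions. It is correct on $G$ if $f_{\rm isom}(G)$ is the unique class of highest score.

This is $k$-ary Janossy pooling [12] followed by a linear classifier. It includes sum pooling followed by polynomials of degree $k$. It also includes $k$ softmax attention heads followed by a linear classifier, as one sees by multiplying all scores by the $k$ denominators.

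The networks built below meet both definitions at once. Say that *$k$ nodes certify the class* if there is a partial function $\rho$ that, on every input $G$, is defined on the states of at least one $k$-tuple and equals $f_{\rm isom}(G)$ on every such tuple. This $\rho$ is a selection readout, and $\varphi_y=\mathbf 1[\rho=y]$ gives a pooling readout.

## 3 Tight bounds for determining the isomorphism class

**Theorem 3.1.** Let $1\le k\le n/L^{12}$. The least capacity with which an MPNN computes $f_{\rm isom}$ on all inputs is as follows.

| | selection of order $k$ | pooling of order $k$ |
|---|---|---|
| connected graphs | $(1\pm o(1))\,\dfrac{n^2}{2(k+1)^2}$ | $\Theta(n^2/k^2)$ |
| trees | $\Theta(n/k)$ | $\Theta(n/k)$ |

For $k=1$, the first entry is $n^2/8$, the leading term of the majority-voting bound in [1]. The theorem also shows that the quadratic bound survives every readout of bounded order, and that linear capacity on connected graphs becomes possible at order $\Theta(\sqrt n)$.

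Theorem 3.1 is the combination of Theorems 3.2–3.5, whose proofs are in Appendix B. The range $k\le n/L^{12}$ is assumed in all four.

### 3.1 Hardness results

Let $u=\lceil k/L\rceil$ and $v=\lfloor (n-1)/(k+u)\rfloor$. Fix a family $\mathcal F$ of pairwise non-isomorphic rooted connected graphs on $v$ nodes, called *gadgets*. The distribution $\mathbb D_{\mathcal F}$ places independent uniform gadgets on $k+u$ fixed disjoint node sets with fixed roots. It joins each root to a hub and attaches all unused nodes to the hub as leaves.

**Theorem 3.2 (Selection, average case).** A network with a selection readout of order $k$ is correct on $G\sim\mathbb D_{\mathcal F}$ with probability at most
$$\big(2^{\,c_g+L^2+2L}/|\mathcal F|\big)^{u}.$$
For suitable $\mathcal F$, accuracy bounded away from zero therefore requires $c_g\ge(1-o(1))\,n^2/(2(k+1)^2)$ on connected graphs and $c_g=\Omega(n/k)$ on trees.

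The same holds for randomized networks. It also holds with a global state whose sizes are added to $c_g$, as in [1].

**Theorem 3.3 (Pooling, worst case).** If a network with a pooling readout of order $k$ is correct on all connected graphs, then $c_g\ge(1-o(1))\,n^2/(128(k+1)^2)$. If it is correct on all trees, then $c_g=\Omega(n/k)$.

Here an unrestricted global state must be excluded. A global node could collect all adjacency rows and announce a canonical labeling with capacity $O(n\log n)$, after which pooling of order one suffices.

**Graph isomorphism testing.** Theorem 3.3 also applies to embeddings. Its bounds hold whenever a vector of order-$k$ sums takes the same value on two inputs exactly when they are isomorphic (Lemma C.1).

### 3.2 Matching networks

#### 3.2.1 Distinguishing connected graphs

**Theorem 3.4.** There is an MPNN of capacity $(1+o(1))\,n^2/(2(k+1)^2)$ in which $k$ nodes certify the class of every connected graph.

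Let $r\approx n/(k+1)$. The network removes polylogarithmically many forests and examines the components that remain. In a component of at most $r$ nodes, each node needs only about $r/2$ bits to describe its share of the edges. A larger component gets a certifying node of its own, and the removed forests provide enough parallel routes to report its edges cheaply.

#### 3.2.2 Distinguishing trees

**Theorem 3.5.** There is an MPNN of capacity $O(n/k)$ in which $k$ nodes certify the class of every tree.

Sending all identifiers would lose a factor $\log n$. The network sends the shape of the tree instead, with just enough identifiers to align what different nodes see. This is the only construction that needs a node to know on which edge a message arrived. In the others, messages can name their sender without affecting the stated bounds.

### 3.3 Consequences for broadcast networks

In architectures such as GIN [3], a node sends the same message to all its neighbors. For such *broadcast* networks, the trade-off persists up to $k=\sqrt n$, within logarithmic factors. Beyond that point, selecting more nodes gains at most logarithmic factors.

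**Theorem 3.6.** Let $1\le k\le n/4$. A broadcast network with a selection readout of order $k$ needs capacity $\Omega(n^2/k^2+n)$ to classify all connected graphs. There is a broadcast network of capacity $O((n^2/k^2+n)\log^3 n)$ in which $k$ nodes certify the class.

## 4 Conclusion

Multiplying the order of the readout by a factor reduces the required capacity by the square of that factor for connected graphs, and by the factor itself for trees, up to constants. The constructions optimize communication only: their states are large and their readouts need not be efficiently computable. The pooling lower bound is a worst-case statement, and its leading constant is not determined here. The capacity of broadcast networks with pooling of order $k\gg\sqrt n$ also remains open.

## Broader Impact

The results are theoretical. They indicate how far a richer readout can compensate for limited message passing, and make no claim about what training will find.

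## A Communication along trees

### A.1 Euler tours

Consider a tree in $G$ with $s\ge2$ nodes, each of which knows its incident tree edges. A *step* is a directed tree edge. The successor of $e=(i,j)$ is $e^+=(j,h)$, where $h$ follows $i$ in the cyclic order of $j$'s tree neighbors by identifier. The $2(s-1)$ steps form one cycle, the *tour*.

**Lemma A.1.** Suppose each step $e$ carries a nonempty word $W_e$ known to its tail. After $T$ layers with one letter per message, the tail of $e$ knows the first $T$ letters of the periodic word $Z_e=W_eW_{e^+}W_{e^{++}}\cdots$. Edge-disjoint trees can be handled simultaneously.

*Proof.* For each step $e=(i,j)$, node $j$ sends $i$ the $\ell$-th letter of $Z_{e^+}$ in layer $\ell$. It knows this letter because $W_{e^+}$ is nonempty and it has already received $\ell-1$ letters of $Z_{e^{++}}$. ∎

Unless stated otherwise, a letter is a packet of $L^2$ bits. Each packet has a header of $O(L)$ bits that names the sender and marks word boundaries. Headers multiply the capacity by $1+o(1)$ and are not counted below.

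A *record* is a string tagged with its owner's identifier. To *circulate* records, each node puts its record on one outgoing step, every other step gets a blank packet, and Lemma A.1 is applied. One period then has the total length of the records plus $O(sL^2)$ bits.

**Corollary A.2.** If records have at most $b$ bits, capacity $O(R(b+L^2))$ delivers each record to at least $\min(R,s)$ nodes of its tree. If all nodes have records, each also learns whether $s<R$.

*Proof.* Let the tail of every step read $2R$ whole words. A record is then read by the tails of $2R$ consecutive steps. These steps either include the whole tour, or use at least $R$ distinct edges and so have at least $R$ distinct tails. A node that sees its own record twice in one reading knows $s$, and this always happens when $s<R$. ∎

### A.2 Growing forests

**Lemma A.3.** Let $H$ be a spanning subgraph of $G$ whose edges are known to their endpoints. Capacity $O(RL^3)$ suffices to compute a rooted spanning forest of $H$ in which every tree has at least $R$ nodes or spans a component of $H$. Each node learns its parent and children. Nodes of trees with fewer than $R$ nodes learn their whole tree.

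*Proof.* Start with singletons, and call a tree *small* if it has fewer than $R$ nodes. In each phase, apply Corollary A.2 twice with $b=O(L)$. The nodes of each small tree first learn the tree, and then the lexicographically least edge of $H$ leaving it.

If such an edge exists, the tree is re-rooted at its endpoint of the edge. That endpoint adopts the other endpoint as its parent and notifies it. If two trees choose the same edge, the smaller endpoint remains a root. No other cycle can arise, since the edges are strictly ordered.

By induction, after $p$ phases every tree spans a component or has at least $\min(2^p,R)$ nodes. Thus $L$ phases and a final circulation suffice, each costing $O(RL^2)$. ∎

## B Deferred proofs

### B.1 Proof of Theorem 3.2

Fix a $k$-tuple of nodes. It misses at least $u$ gadgets. Choose $u$ of these and condition on all other gadgets.

The states outside the chosen gadgets are determined by the $uc_g$ bits that their roots send to the hub. Hence $\rho$ takes at most $2^{uc_g}$ values on the tuple. With a global state, add its successive values to these bits. The count is still at most $2^{uc_g}$ for the enlarged $c_g$.

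Each class arises from at most $n^{u+1}$ choices of the $u$ gadgets. Indeed, the images of the hub and the $u$ roots in a fixed representative of the class determine those gadgets. A union bound over tuples now bounds the accuracy by
$$n^k\cdot 2^{uc_g}\cdot n^{u+1}\cdot|\mathcal F|^{-u}.$$
Since $n^k\le2^{uL^2}$ and $n^{u+1}\le2^{2uL}$, the first claim follows. For a randomized network, apply it to each value of the randomness.

Next, $k+1\le k+u\le(k+1)(1+1/L)$, so $v=(1-o(1))\,n/(k+1)=\Omega(L^{12})$. Every graph or its complement is connected, so there are at least
$$2^{\binom v2-1}/v!=2^{(1-o(1))v^2/2}\tag{1}$$
isomorphism classes of connected graphs on $v$ nodes. There are $2^{\Omega(v)}$ classes of trees [22]. Taking one rooted representative of each class as $\mathcal F$ gives the two bounds. ∎

### B.2 Proof of Theorem 3.3

Put $t=k+1$. In both cases it will be shown that small capacity yields graphs to which Lemma C.1 applies.

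**Connected graphs.** Build a frame from *junctions* $p_{j,a}$ and *ports* $q_{j,a,b}$, where $j\in\mathbb Z_t$ and $a,b\in\{0,1\}$. Port $q_{j,a,b}$ is adjacent to $p_{j,a}$ and $p_{j+1,b}$. It is also adjacent to the root of its own gadget, which has $v=\lfloor n/(4t)\rfloor-2$ nodes. Unused nodes become leaves at $p_{0,0}$. The four gadgets with index $j$ form *site* $j$.

A gadget consists of a connected graph on $v-1$ nodes and a root adjacent to all of them. Non-isomorphic choices give non-isomorphic gadgets. By (1), there are disjoint families $\mathcal F_0,\dots,\mathcal F_{t-1}$ of gadget types, each of size $M=2^{(1-o(1))v^2/2}$. Fix a labeling for each type at each position, with the root's identifier depending only on the position.

For $A\in\prod_j\mathcal F_j$, let $G(A)$ have four gadgets of type $A_j$ at each site $j$. Suppose that
$$t\,2^{4c_g}<M.\tag{2}$$

*Step 1: every site has an undetectable replacement.* The *transcript* of site $j$ consists of the $4c_g$ bits its roots send to their ports. Call $j$ *exposed* in $A$ if every change of $A_j$ alone changes this transcript. With the other coordinates fixed, at most $2^{4c_g}$ values of $A_j$ make $j$ exposed. By (2) and a union bound, some $A$ has no exposed site. Fix this $A$, and for each $j$ fix $B_j\in\mathcal F_j\setminus\{A_j\}$ that leaves the transcript of site $j$ unchanged.

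*Step 2: replacements can be combined.* Replace $A_j$ by $B_j$ throughout site $j$. The messages leaving its gadgets do not change. Hence neither do the states outside them, nor the messages entering them. So each of the four gadgets, when fed the messages it receives in $G(A)$, gives the same replies whether its type is $A_j$ or $B_j$.

Now replace an arbitrary subset of all $4t$ gadgets by their alternatives. By induction on the layers, every message between a port and a root is the same as in $G(A)$. Therefore states outside the gadgets are unchanged, and states inside a gadget depend only on that gadget's type.

*Step 3: the class is a parity.* For $z\in\{0,1\}^t$, let $G_z$ have type $A_j$ at $q_{j,a,b}$ if $a\oplus b=z_j$, and type $B_j$ otherwise. By Step 2, each node's state depends on at most one coordinate of $z$.

For $j\ne0$, exchange $p_{j,0}$ with $p_{j,1}$ and carry the adjacent ports and gadgets along. This is an isomorphism from $G_z$ to the graph with $z_{j-1}$ and $z_j$ flipped. Thus vectors of equal parity give isomorphic graphs.

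Conversely, the gadgets are recognizable from the unlabeled graph, because their nodes are exactly those that lie in triangles. Delete all gadgets, and all ports whose gadget type is not among $A_0,\dots,A_{t-1}$. Apart from the leaves, what remains is two cycles if $z$ is even and one cycle if $z$ is odd. So the two parities give different classes.

Lemma C.1 now shows that the network errs. A correct network must violate (2), so
$$c_g\ge\tfrac14\log(M/t)=(1-o(1))\,\frac{n^2}{128(k+1)^2}.$$

**Trees.** Let $h=\lfloor(n-2)/(2t+2)\rfloor$. Take paths $P_{j,a}$ on $h$ nodes each, for $0\le j\le t$ and $a\in\{0,1\}$. Given $z=(z_1,\dots,z_t)$, join the last node of $P_{j-1,a}$ to the first node of $P_{j,a\oplus z_j}$. Join the first node of $P_{0,0}$ to the first node of $P_{0,1}$ and to a new leaf. Append the $e\ge1$ unused nodes as a path to the end of $P_{t,0}$.

The result is a tree with three legs meeting at one node. With $\Lambda=(t+1)h$, their lengths are $1,\Lambda-1+e,\Lambda$ for even $z$, and $1,\Lambda-1,\Lambda+e$ for odd $z$. These trees are not isomorphic, since only the second has a leg of length $\Lambda+e$.

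At most $c_g$ layers send nonempty messages, so a node's state depends only on the neighbor lists within distance $c_g$ of it. If $2c_g<h-1$, these lists involve at most one coordinate of $z$. Lemma C.1 therefore gives $c_g\ge(h-1)/2=\Omega(n/k)$. ∎

### B.3 Proof of Theorem 3.4

Set
$$r=\Big\lceil(1+L^{-1/2})\frac n{k+1}\Big\rceil,\qquad R=rL^2,\qquad\lambda=L^6 .$$
Then $L^{12}/2\le r<n$. The first two stages below cost $o(r^2)$, and the third costs $(1+o(1))\,r^2/2$. Nodes keep everything they send or receive.

**Stage 1: forests.** Let $G_1=G$. For $\nu=1,\dots,\lambda$, apply Lemma A.3 to $G_\nu$ to obtain a forest $F_\nu$, and delete its edges to obtain $G_{\nu+1}$. This costs $O(\lambda RL^3)=O(rL^{11})=o(r^2)$.

Call the components of $G_\lambda$ *blocks*. A block and its nodes are *light* if the block has at most $r$ nodes, and *heavy* otherwise. Since $r<R$, the light blocks are exactly the node sets of the trees of $F_\lambda$ with at most $r$ nodes. So every node knows whether it is light, and light nodes know their block.

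A node in a light block $B$ prepares a *light record* containing:

- its parents in $F_1,\dots,F_{\lambda-1}$;
- the least identifier in $B$;
- its adjacency bits to the next $\lfloor|B|/2\rfloor$ nodes of $B$, in cyclic order of identifiers.

This record has at most $r/2+O(L^7)$ bits.

The light records and the neighbor lists of the heavy nodes together determine $G$. Indeed, an edge between two light nodes either lies within one block or belongs to one of $F_1,\dots,F_{\lambda-1}$.

**Stage 2: heavy nodes.** A heavy node of degree at least $R$ splits its neighbors into groups of between $R$ and $2R$ nodes. It sends each neighbor its own degree and the list of that neighbor's group. This costs $O(RL)$.

Every other heavy node splits its neighbor list into $\lambda$ nearly equal pieces, each tagged with its identifier and degree. It circulates piece $\nu$ on $F_\nu$. The forests are edge-disjoint, so Corollary A.2 applies to all of them in parallel, at cost
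$$O\big(R(RL/\lambda+L^2)\big)=O(r^2/L).$$
Piece $\nu$ either reaches $R$ nodes or reaches the owner's whole component in $G_\nu$. In the latter case it reaches the owner's whole block.

Consider the recipient sets, of groups or pieces, that have at least $R$ nodes. There are at most $n^3$ of them. Random sampling shows that some set $K_0$ of $O(1+nL/R)$ nodes meets them all. If $R>n$, take $K_0=\emptyset$. Consequently:

> $(\ast)$ The set $K_0$, together with any one node from each heavy block, holds the neighbor lists of all heavy nodes.

**Stage 3 when $k\ge L$.** Circulate the light records on $F_1$ until the tail of every step has read $r^2/2+r$ bits. In each tree, select the tail of some step. Then repeatedly select the tail of the first step whose word has not been read completely, until one period is covered. Every word has at most $r$ bits, so each selection except the last accounts for at least $r^2/2$ new bits.

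Let $n'$ be the number of light nodes. Since $G$ is connected, $F_1$ has at most $1+n/R$ trees. The number of selections is therefore at most
$$1+\frac nR+\frac{n'r/2+O(nL^7)}{r^2/2}=\frac{n'}r+O(k/L).$$
There are at most $(n-n')/r$ heavy blocks, and $|K_0|=O(k/L)$. By $(\ast)$, all required information is held by at most
$$\frac nr+O(k/L)\le\frac{k+1}{1+L^{-1/2}}+O(k/L)\le k$$
nodes, for large $n$.

**Stage 3 when $k<L$.** Now $n\le rL<R$. Thus $K_0$ is empty, and every tree of $F_\nu$ spans a component of $G_\nu$. In particular, $F_1$ is a spanning tree. Circulating parent pointers on it teaches every node $F_1$ and $F_\lambda$, at cost $O(nL^2)=o(r^2)$.

All nodes then perform the same computation. They contract each block in $F_1\cup F_\lambda$ to a point weighted by its size, take a spanning tree of the result, and apply Lemma C.2. This chooses fewer than $n/r\le k+1$ blocks, whose removal leaves connected parts of at most $r$ nodes each. Every heavy block is necessarily chosen.

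Attach each part by one edge to a node of a chosen block, its *collector*. The spanning trees of the parts, extended by these edges, are edge-disjoint. Circulating the light records of each part for one period delivers them to its collector, at cost
$$r\big(r/2+O(L^7)\big)=(1+o(1))\,r^2/2 .$$

Finally, each node of a chosen block concatenates the records it collected, along with its own if it is light. It cuts the result into $\lambda$ nearly equal numbered pieces and circulates piece $\nu$ on $F_\nu$ for a full period. This costs $O(nr/\lambda+nL^2)=o(r^2)$. A block lies within a single tree of every $F_\nu$, so all its nodes receive all of these pieces. By $(\ast)$, one node from each chosen block now suffices.

**The readout.** Define $\rho$ on a tuple if its states contain, for every node, either a light record or a degree announced in Stage 2 together with that many distinct neighbors. Any such tuple determines $G$, and $\rho$ returns its class. Stage 3 shows that such a $k$-tuple exists. ∎

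### B.4 Proof of Theorem 3.5

Let $G$ be a tree. Apply Lemma A.3 with $R=L$, at cost $O(L^4)$. The resulting rooted forest $F$ omits fewer than $n/L$ edges of $G$. Consider the tour of $G$, and call the $2L$-bit string $(i,j)$ the *name* of the step $(i,j)$.

**Marking.** Initially all steps are marked. Process the $2L$ bit positions in turn. At each position, unmark every step whose name has a 1 there and which lies within tour distance $L$ of a marked step whose name has a 0 there. This takes $O(L^2)$ layers of constant-size messages.

Two surviving marks are more than $L$ apart, since their names differ somewhere. Each position increases the distance from a step to the nearest mark by at most $L$. Thus there are at most $2n/L$ marks, and consecutive marks are $O(L^2)$ apart.

**The word.** Step $(i,j)$ carries the letter $\uparrow$ if $j$ is the parent of $i$, the letter $\downarrow$ if $i$ is the parent of $j$, and the letter $\star$ if the edge is not in $F$. Marked steps and $\star$-steps also carry their names in binary. The resulting cyclic word uses five letters and has length $N\le10n$.

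This word determines $G$ up to isomorphism. The names pair each $\star$-step with its reverse. Skipping every excursion from a $\star$-step through its reverse splits the other steps into the tours of the trees of $F$. In each such tour, $\downarrow$ and $\uparrow$ match cyclically like parentheses, which pairs these steps with their reverses too. Gluing each step of the tour to its reverse recovers the tree.

**The readout.** A *segment* is the part of the word from one name to the next, including both. It has $O(L^2)$ letters. Apply Lemma A.1 with $T=\lceil10n/k\rceil+O(L^2)$. The $k$ steps whose words contain the offsets $\lfloor jN/k\rfloor$, for $0\le j<k$, then have tails that between them read every segment in full.

Define $\rho$ on a tuple if the segments its nodes have read close up into a cycle when matched by names. Each name occurs once per period, so such a cycle is the entire word, and $\rho$ can return the class. The capacity is $O(n/k+L^4)=O(n/k)$. ∎

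### B.5 Proof of Theorem 3.6

**Lower bound.** The selected states are determined by the identifiers and adjacency rows of the selected nodes, together with the $nc_g$ broadcast bits. By (1),
$$k(L+n)+nc_g\ge(1-o(1))\,n^2/2,$$
so $c_g=\Omega(n)$. The term $n^2/k^2$ matters only for $k\le\sqrt n$, where Theorem 3.2 supplies it.

**Upper bound.** The construction uses pipelined flooding [21]. Suppose $q$ messages are held in a connected graph on $s$ nodes, and in each layer every node broadcasts one message that it holds but has not yet broadcast. Then all nodes have received and broadcast all messages within $O(q+s)$ layers. In particular, every node can announce $O(L)$ bits to all others at total cost $O(nL)$.

Let $r=\lceil CnL/k\rceil$ for a large constant $C$. If $r\ge n$, then $k=O(L)$, and flooding all adjacency rows at cost $O(n^2)$ suffices. Assume $r<n$.

*Nodes of degree at least $r$.* Each broadcasts its row, at cost $O(n)$, so it suffices to select a neighbor of each. Fix a prime $p\in(n,2n]$. For $a\in\mathbb Z_p\setminus\{0\}$ and $b\in\mathbb Z_p$, let
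$$K_{a,b}=\{i\in\mathcal V:\ (ai+b)\bmod p<\lceil2p/r\rceil\}.$$
These sets have $O(n/r)$ nodes. For random $(a,b)$, the number of neighbors that such a node has in $K_{a,b}$ has mean at least 2 and variance at most its mean. By Chebyshev's inequality it is nonzero with probability at least $1/2$.

Hence some $K_{a,b}$ covers half of the still uncovered nodes of degree at least $r$. The nodes find one by halving the list of candidates $O(L)$ times. Each uncovered node announces how many candidates in either half cover it, and the half with the larger average is kept. After $L+1$ repetitions, $O(nL/r)$ selected nodes cover them all. The cost is $O(nL^3)$.

*Nodes of degree less than $r$.* All nodes learn a common spanning tree in $L$ merging phases, in each of which every node announces an edge leaving its current tree, if it has one. Lemma C.2 selects fewer than $n/r$ nodes whose removal leaves parts of at most $r$ nodes. Within each part, flood the neighbor lists of the nodes of degree less than $r$, at cost $O(r^2L)$. A selected node adjacent to the part overhears all these lists.

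For large $C$, at most $k$ nodes were selected. Together they hold every neighbor list, which the readout can check. The total capacity is $O(r^2L+nL^3)=O((n^2/k^2+n)L^3)$. ∎

## C Helpful lemmata

**Lemma C.1.** Let $t>k$, and let $G_z$, for $z\in\{0,1\}^t$, be graphs on $\mathcal V$ such that each node's final state depends on at most one coordinate of $z$. Suppose $G_z$ has class $y_0$ for even $z$ and class $y_1\ne y_0$ for odd $z$. Then no pooling readout of order $k$ is correct on all $G_z$. Moreover, no order-$k$ sum takes one value on all even $z$ and a different value on all odd $z$.

*Proof.* Each term of an order-$k$ sum $S(z)$ depends on at most $k<t$ coordinates, so $\sum_z(-1)^{|z|}S(z)=0$. This proves the second claim. For the first, take $S=S_{y_0}-S_{y_1}$. Correctness would make every term of the alternating sum positive. ∎

**Lemma C.2.** A tree with positive node weights of total $n>r$ has a nonempty set of fewer than $n/r$ nodes whose removal leaves components of weight at most $r$.

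*Proof.* Root the tree. While its weight exceeds $r$, choose a deepest node whose subtree weighs more than $r$, and discard that subtree. The subtrees of its children each weigh at most $r$, and so does the final remainder. Each choice discards more than $r$ weight. ∎
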